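# Differential DAG Analysis without Faithfulness: A Closed-form Solution and a Phase Transition at log *p* Data Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differential DAG analysis for $K$ data sets generated by linear structural equation models on $p$ nodes with a common unknown order. Some edge weights vary independently between data sets, and the others are arbitrary constants. We prove that an edge between $i$ and $j$ varies if and only if the $(i,j)$ entries of the covariance and precision matrices are correlated across data sets. When the data sets share their error variances, a third-moment formula gives the direction of the edge. Neither formula requires faithfulness, sparsity or a search over orders.

Under moment conditions, the resulting polynomial-time estimator recovers the difference DAG from $O(\log p)$ data sets with $O(p^2)$ observations each. For well-conditioned models whose moral graph has degree $d$, $O(d)$ observations each suffice. The order $\log p$ cannot be improved. For $2\le K\le\frac12\log_2p$ and continuously distributed changes, the difference DAG is still identifiable, but the minimax sample size is $\exp\{\Theta(p/K)\}$.

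## 1 Introduction

In differential network analysis, one observes the same variables in several populations, such as tissues or disease subtypes, and asks which direct effects differ among them. When each population follows a directed acyclic graph (DAG) model and the DAGs share an order, the edges that differ form the *difference DAG*. If the order is known, finding them is a regression problem. The difficulty is that the order is rarely known.

Li and Zhou (2022) treat this as a multi-task learning problem. They solve a multi-task variable selection problem for each order and sample orders by Markov chain Monte Carlo. They suggest that pooling data sets helps to overcome Markov equivalence. They leave consistency open, expecting it to need a condition such as strong faithfulness, which is known to be restrictive (Uhler et al., 2013). This raises a basic question: can additional data sets replace faithfulness and the search over orders, and if so, how many are needed?

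Existing methods for the difference DAG work with two data sets. Wang et al. (2018) test the invariance of regression coefficients and residual variances. Their method needs analogues of faithfulness, and the number of tests is exponential in the number of affected nodes. They list both limitations as open problems. Ghoshal et al. (2019) give finite-sample guarantees under a quantitative faithfulness condition and sparse differences of precision matrices. Bystrova and Devijver (2026) give another constraint-based method. For the joint estimation of several whole DAGs, Wang et al. (2020) and Chang and Taskin (2026) use scores that must be searched over graphs or orders. Faithfulness can be avoided if all *nodes* have the same error variance (Peters and Bühlmann, 2014; Chen et al., 2019), which we do not assume.

We assume instead that the parameters of the model change independently of one another. This principle is well established. Ghassami et al. (2018), whose model is closest to ours, compare candidate directions and orders through the dependence among fitted regression parameters. Huang et al. (2020) and Guo et al. (2023) combine the principle with conditional independence tests under faithfulness assumptions. To our knowledge, the following consequences are new.

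1. **A closed form.** Let $\Sigma$ and $\Omega$ be the covariance and precision matrices of a randomly drawn data set. If $i$ precedes $j$, the edge $i\to j$ has weight $B_{ij}$, and node $j$ has error variance $\sigma_j^2$, then
$$-\operatorname{Cov}(\Sigma_{ij},\Omega_{ij})=\operatorname{Var}(B_{ij})\;\mathbb E[\Sigma_{ii}]\;\mathbb E[\sigma_j^{-2}].$$
The left side does not involve the order. The right side is a product, so no cancellation of paths can hide an edge. A second formula gives directions, and a third allows dependence among the weights entering the same node.

2. **Recovery from $O(\log p)$ data sets.** Thresholding the empirical formulas recovers the difference DAG in polynomial time. The unchanged part of the network may be dense and unfaithful. If every edge varies, the method recovers the whole DAG.

3. **A phase transition.** With at most $\frac12\log_2p$ data sets, every method needs $\exp\{\Omega(p/\log p)\}$ observations. Increasing the number of data sets by a constant factor brings this down to $O(p^2)$.

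Section 2 introduces the model and the identities. Section 3 gives the estimator and its consistency, and Section 4 establishes the phase transition. Section 5 discusses limitations. All proofs are in the appendices.

## 2 Identification of the Difference DAG

### 2.1 Model and notation

Write $[p]=\{1,\dots,p\}$. For a matrix $M$, let $M[S]$ be its principal submatrix on $S$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

Let $\prec$ be an unknown order on $[p]$. Consider the linear structural equation model (SEM)
$$X=B^{\mathsf T}X+e,\qquad e\sim\mathcal N_p(0,D),\qquad D=\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2),\tag{1}$$
where $B_{ij}=0$ unless $i\prec j$. Let $\Sigma$ be the covariance matrix of $X$ given $(B,D)$, and let $\Omega=\Sigma^{-1}$.

The parameters of the $K$ data sets are independent copies of a random pair $(B,D)$ with unknown distribution. Given its parameters, each data set consists of $n$ independent observations from (1). Unless stated otherwise, $\mathbb E$, $\operatorname{Var}$ and $\operatorname{Cov}$ refer to the randomness of $(B,D)$.

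An edge $i\to j$ is *changed* if $B_{ij}$ is not almost surely constant. The set $\mathcal E$ of changed edges is the difference DAG. Its *skeleton* is obtained by dropping directions. Let $P_j=\{i:(i,j)\in\mathcal E\}$. The weights outside $\mathcal E$ are arbitrary constants, so they may produce any exact or approximate cancellation.

We call the $j$-th column of $B$, together with $\sigma_j$, the *mechanism* of node $j$. Throughout, the $p$ mechanisms are independent, the weights have finite sixth moments, and $\sigma_j^{2}$ and $\sigma_j^{-2}$ have finite third moments. The entries of $\Sigma$ and $\Omega$ then have finite third moments.

### 2.2 The Covariance–Precision Identity

For $i\prec j$, model (1) gives the standard expressions
$$\Sigma_{ij}=\sum_{l\prec j}\Sigma_{il}B_{lj},\qquad\Omega_{ij}=-\frac{B_{ij}}{\sigma_j^2}+\sum_{c\succ j}\frac{B_{ic}B_{jc}}{\sigma_c^2}.\tag{2}$$
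Neither entry reveals the edge $i\to j$ by itself. The first also reflects confounders and mediators, and the second also reflects common children. However, these two disturbances come from opposite sides of $j$ in the order. The only parameter that the two expressions share is $B_{ij}$.

For $i,j\in[p]$, let $W_{ij}=\Omega_{ij}-\mathbb E\Omega_{ij}$, and define
$$\begin{aligned}\Gamma_{ij}&=-\operatorname{Cov}(\Sigma_{ij},W_{ij}),\\ \Psi_{ij}&=\operatorname{Cov}(\Sigma_{jj},W_{ij})\operatorname{Cov}(\Sigma_{ij},W_{ij}^2)-\operatorname{Cov}(\Sigma_{ij},W_{ij})\operatorname{Cov}(\Sigma_{jj},W_{ij}^2).\end{aligned}\tag{3}$$

**Theorem 1.** *Suppose that all weights and error variances are independent. For $i\prec j$, let $\mu_r$ be the $r$-th central moment of $B_{ij}$.*

*(i) We have $\Gamma_{ij}=\Gamma_{ji}=\mu_2\,\mathbb E[\Sigma_{ii}]\,\mathbb E[\sigma_j^{-2}]$. For every $j$, we have $\Gamma_{jj}=\mathbb E[\sigma_j^2]\,\mathbb E[\sigma_j^{-2}]-1$. Hence the off-diagonal support of $\Gamma$ is the skeleton of $\mathcal E$, and its diagonal support is the set of nodes whose error variance changes.*

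*(ii) We have $\Psi_{ji}=0$. If $\sigma_j$ is nonrandom, then*
$$\Psi_{ij}=\frac{(\mathbb E\Sigma_{ii})^2}{\sigma_j^6}\,(\mu_2\mu_4-\mu_2^3-\mu_3^2).$$
*This is positive if the support of $B_{ij}$ has at least three points, and zero otherwise.*

*Proof.* See Appendix A.1. ∎

Thus, if the error variances are shared and every changed weight takes at least three values, $\Psi$ is a weighted adjacency matrix of the difference DAG.

*Remark.* The theorem does not use normality of the errors. The restriction to three points cannot be dropped. If $X_2=\pm X_1+e_2$ with a random sign, the reverse order describes the same data with one random weight and shared error variances.

*Remark.* The symmetrized Kullback–Leibler divergence between two populations is $-\frac12\operatorname{tr}\{(\Sigma-\Sigma')(\Omega-\Omega')\}$. Its expectation is $\sum_{i,j}\Gamma_{ij}$. So $\Gamma$ divides the heterogeneity of the data sets among the parameters that cause it, without knowledge of the graph.

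### 2.3 Dependent Weights within a Mechanism

If the weights entering one node are dependent, $\Gamma_{ij}$ may vanish on a changed edge. The skeleton can still be read from second moments. For each $j$, define a matrix indexed by $[p]\setminus\{j\}$ by
$$G^{(j)}_{li}=-\operatorname{Cov}(\Sigma_{lj},\Omega_{ij}).$$
Let $\Lambda_j$ be the covariance matrix of $(B_{ij})_{i\in P_j}$.

**Theorem 2.** *Suppose that the error variances are nonrandom. If $\det G^{(j)}[S]\ne0$, then every element of $S$ is joined to $j$ by a changed edge. Moreover,*
$$\det G^{(j)}[P_j]=\sigma_j^{-2|P_j|}\det(\mathbb E\Sigma[P_j])\det\Lambda_j.\tag{4}$$
*Hence, if every $\Lambda_j$ is nonsingular, the skeleton of $\mathcal E$ is obtained by joining each $j$ to all elements of all sets $S$ with $\det G^{(j)}[S]>0$.*

*Proof.* See Appendix A.2. ∎

## 3 Estimation from Logarithmically Many Data Sets

### 3.1 A Search-free Algorithm

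Algorithm 1 replaces the moments in (3) by empirical moments across data sets. It takes a median over groups of data sets, as in median-of-means estimation (see Lugosi and Mendelson, 2019).

---

**Algorithm 1.** Estimation of the difference DAG.

**Require:** the $K$ data sets, a group size $b$, a threshold $\vartheta$ and, for option (b), a number of steps $t$.

1. For each data set $k$, compute the sample second-moment matrix $\hat\Sigma_k$. Compute $\hat\Omega_k$ in one of two ways.
   - **(a) Inversion.** Set $\hat\Omega_k=(n-p+2)(n\hat\Sigma_k)^{-1}$.
   - **(b) Multi-task forward selection.** Fix $j$. Let $R_k(M)$ be the mean squared residual of the least squares regression of $X_j$ on $X_M$ in data set $k$. Starting from $M=\emptyset$, add the covariate that most reduces $\sum_kR_k(M)$. Stop after $t$ steps or when no covariate remains. With $\hat\beta^{(k)}$ the final coefficients, extended by zeros, set $(\hat\Omega_k)_{ij}=-\hat\beta_i^{(k)}/R_k(M)$ for $i\ne j$. Repeat for every $j$.
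2. Form $\lfloor K/b\rfloor$ disjoint groups of $b$ data sets. In each group, evaluate $\Psi$ under the empirical distribution of the pairs $(\hat\Sigma_k,\hat\Omega_k)$.
3. **Return** the edges $i\to j$ for which the median of $\Psi_{ij}$ over groups exceeds $\vartheta$.

---

The *determinant version* of the algorithm evaluates $\det G^{(j)}[S]$ instead of $\Psi_{ij}$, for all $S$ up to a given size. It joins $j$ to the elements of $S$ when the median exceeds $\vartheta$.

### 3.2 High-dimensional Consistency

Fix $\kappa\ge2$. We use the following conditions.

**(1)** The error variances are nonrandom, and $\sigma_j^2\ge1/\kappa$ for all $j$.

As in the model of Li and Zhou (2022), the error variances are shared by the data sets, but they are unknown and may differ between nodes.

**(2)** The $L^6$ norms of $\Sigma_{jj}$, $B_{ij}$ and $W_{ij}$ are at most $\kappa$ for all $i\ne j$.

Up to the value of $\kappa$, Condition (2) is weaker than the usual assumption that the eigenvalues of $\Sigma$ are bounded above and below. It also holds when the weights and marginal variances are bounded and any two nodes have boundedly many common children. It allows hubs with arbitrarily many changed outgoing edges.

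**(3)** The changes are nondegenerate in one of two senses.

- **(3a)** All weights are independent, and $\mathbb E[q(B_{ij})^2]\ge1/\kappa$ for every changed edge and every monic polynomial $q$ of degree one or two.
- **(3b)** The eigenvalues of every $\Lambda_j$ are at least $1/\kappa$.

Condition (3) plays the role of a beta-min condition and concerns only the changed weights. Condition (3a) holds, for a suitable $\kappa$, if a weight is drawn from a fixed continuous distribution, or from a mixture of such a distribution and a point mass at zero.

Define $\omega=\max_{i\ne j}\mathbb E\sqrt{\Omega_{ii}\Omega_{jj}}$. Since $\Omega_{ii}=\sigma_i^{-2}+\sum_cB_{ic}^2\sigma_c^{-2}$, Conditions (1) and (2) give $1/\kappa\le\omega\le2\kappa^3p$.

**Theorem 3.** *There is a constant $C$, depending only on $\kappa$, with the following property. Suppose Conditions (1) and (2) hold, $K\ge C\log p$, and one of the following holds.*

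*(a) $n\ge p+C\omega^2$.*

*(b) The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$ almost surely, the moral graph of the union of all possible DAGs has maximum degree at most $d$, where $d\ge1$, and $n\ge Cd$.*

*Use the corresponding option in Algorithm 1, with suitable $b$ and $\vartheta$ depending only on $\kappa$, and suitable $t\le Cd$. Then, with probability at least $1-p^{-1}$:*

*(i) under Condition (3a), the algorithm returns $\mathcal E$;*

*(ii) under Condition (3b), the determinant version with $|S|\le\kappa^3$ returns the skeleton of $\mathcal E$.*

*For part (i), $C$ is bounded by a polynomial in $\kappa$.*

*Proof.* See Appendix B. ∎

*Remark.* Algorithm 1 runs in time polynomial in $p$, $n$ and $K$, with an exponent that does not depend on any degree. Unlike the results of Wang et al. (2018) and Ghoshal et al. (2019), Theorem 3 has no condition that ranges over conditioning sets.

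*Remark.* Suppose that every edge has a random weight, as the common edges do in the simulations of Li and Zhou (2022). Then $\mathcal E$ is the whole DAG, and Theorem 3 recovers all of its edges with their directions. In case (b), the size of each data set need not grow with $p$, and the total sample size is $O(d\log p)$. The removal of $\log p$ from the per-task sample size is familiar in multi-task regression (Lounici et al., 2011). Here it extends to DAGs with unknown order.

## 4 A Phase Transition in the Number of Data Sets

One might expect a few large data sets to be as useful as many small ones. To show that this fails even when the difference DAG is identifiable, we add one condition.

**(4)** Every changed weight has a density bounded by $\kappa$.

Let $n^*(p,K)$ be the smallest $n$ for which some estimator returns $\mathcal E$ with probability at least $3/4$ under every model on $p$ nodes satisfying Conditions (1), (2), (3a) and (4).

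**Theorem 4.** *Let $\kappa$ exceed a universal constant. There is a constant $C$, depending only on $\kappa$, such that the following hold for all sufficiently large $p$.*

*(i) If $2\le K\le\frac12\log_2p$, then*
$$2^{p/(2K)}-1\;\le\;n^*(p,K)\;\le\;p^C\,2^{8p/(K-1)}.$$
*The lower bound holds even for recovery of the skeleton.*

*(ii) If $K\ge C\log p$, then $n^*(p,K)\le Cp^2$, and this sample size suffices for a polynomial-time estimator.*

*Proof.* Part (ii) follows from Theorem 3 and the bound on $\omega$. Part (i) is proved in Appendix C. ∎

*Remark.* Part (i) says that $\log n^*\asymp p/K$ below the transition. If this law continued, a polynomial sample size would require about $p/\log p$ data sets. Instead, $n^*$ falls from $\exp\{\Theta(p/\log p)\}$ to a polynomial while $K$ changes by a constant factor.

The proofs show why. With few data sets, an unchanged edge is recognized through an exact invariance, and exponentially many conditioning sets produce near-invariances by chance. With $C\log p$ data sets, the correlation in Theorem 1 becomes detectable for all pairs at once.

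## 5 Concluding Remarks

For independently varying weights, these results answer the question raised in the introduction. With few data sets, a polynomial sample size requires a further restriction, such as strong faithfulness or sparsity. With a large enough multiple of $\log p$ data sets, neither is needed, and the difference DAG is given by a formula.

There are limitations. The identities use independence between mechanisms and the absence of hidden confounders. The guarantees concern edges that vary with non-negligible variance, and do not cover an edge that is private to one data set among many. We have not analyzed the posterior or the sampler of Li and Zhou (2022). The constants are not optimized, and we report no numerical experiments.

Three problems remain open. The first is the exact constant in the threshold for $K$. The second is an orientation formula for varying error variances or for dependent weights within a mechanism. The third is the smallest $n$ that suffices for dense networks above the threshold.

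## References

Bystrova, D. and Devijver, E. (2026). Constraint-based difference graph discovery in a linear setting. arXiv:2606.13947.

Chang, H. and Taskin, F. (2026). Leveraging heterogeneity for identifiability: Bayesian order-based learning of multiple DAGs. arXiv:2605.15639.

Chen, W., Drton, M. and Wang, Y. S. (2019). On causal discovery with an equal-variance assumption. *Biometrika*, 106, 973–980.

Das, A. and Kempe, D. (2011). Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML*.

Ghassami, A., Kiyavash, N., Huang, B. and Zhang, K. (2018). Multi-domain causal structure learning in linear systems. *NeurIPS*.

Ghoshal, A., Bello, K. and Honorio, J. (2019). Direct learning with guarantees of the difference DAG between structural equation models. arXiv:1906.12024.

Guo, S., Tóth, V., Schölkopf, B. and Huszár, F. (2023). Causal de Finetti: on the identification of invariant causal structure in exchangeable data. *NeurIPS*.

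Huang, B., Zhang, K., Zhang, J., Ramsey, J., Sanchez-Romero, R., Glymour, C. and Schölkopf, B. (2020). Causal discovery from heterogeneous/nonstationary data. *Journal of Machine Learning Research*, 21.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Li, G. and Zhou, Q. (2022). Bayesian multi-task variable selection with an application to differential DAG analysis. arXiv:2206.14303.

Li, J., Chu, B. B., Scheller, I. F., Gagneur, J. and Maathuis, M. H. (2024). Root cause discovery via permutations and Cholesky decomposition. arXiv:2410.12151.

Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. B. (2011). Oracle inequalities and optimal inference under group sparsity. *Annals of Statistics*, 39, 2164–2204.

Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. *Foundations of Computational Mathematics*, 19, 1145–1190.

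Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Peters, J. and Bühlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. *Biometrika*, 101, 219–228.

Uhler, C., Raskutti, G., Bühlmann, P. and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41, 436–463.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, Y., Segarra, S. and Uhler, C. (2020). High-dimensional joint estimation of multiple directed Gaussian graphical models. *Electronic Journal of Statistics*, 14, 2439–2483.

Wang, Y., Squires, C., Belyaeva, A. and Uhler, C. (2018). Direct estimation of differences in causal graphs. *NeurIPS*. arXiv:1802.05631.

# Appendices

## A Proofs of the Identities

We use (2) and its diagonal counterparts,
$$\Sigma_{jj}=\sigma_j^2+\sum_{l,l'\prec j}B_{lj}\Sigma_{ll'}B_{l'j},\qquad\Omega_{jj}=\sigma_j^{-2}+\sum_{c\succ j}B_{jc}^2\sigma_c^{-2}.\tag{A.1}$$
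For $l,l'\preceq j$, the entry $\Sigma_{ll'}$ is a function of the mechanisms of the nodes up to $j$. The sums over $c\succ j$ in (2) and (A.1) are independent of all these mechanisms.

### A.1 Proof of Theorem 1

For part (i), the sum over $c\succ j$ contributes nothing to the covariance. Also, $\sigma_j$ is independent of $(\Sigma_{ij},B_{ij})$. Hence
$$\Gamma_{ij}=\operatorname{Cov}(\Sigma_{ij},B_{ij}\sigma_j^{-2})=\mathbb E[\sigma_j^{-2}]\operatorname{Cov}(\Sigma_{ij},B_{ij}).$$
By (2), $\Sigma_{ij}=\Sigma_{ii}B_{ij}+V$, where $(\Sigma_{ii},V)$ is independent of $B_{ij}$. So the last covariance equals $\mu_2\mathbb E\Sigma_{ii}$.

In the same way, (A.1) gives $\Gamma_{jj}=-\operatorname{Cov}(\sigma_j^2,\sigma_j^{-2})=\mathbb E[\sigma_j^2]\mathbb E[\sigma_j^{-2}]-1$. By Jensen's inequality, this vanishes exactly when $\sigma_j$ is constant.

For part (ii), $\Sigma_{ii}$ is independent of $W_{ij}$, so $\Psi_{ji}=0$. Now let $\sigma_j$ be nonrandom, and put $x=B_{ij}-\mathbb EB_{ij}$. Then $W_{ij}=-x/\sigma_j^2+\nu$, where $\nu$ has mean zero and is independent of $(x,\Sigma_{ij},\Sigma_{jj})$. For $Y\in\{\Sigma_{ij},\Sigma_{jj}\}$ it follows that
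$$\operatorname{Cov}(Y,W_{ij})=-\sigma_j^{-2}\operatorname{Cov}(Y,x),\qquad\operatorname{Cov}(Y,W_{ij}^2)=\sigma_j^{-4}\operatorname{Cov}(Y,x^2).$$
Put $a=\mathbb E\Sigma_{ii}$. By (2) and (A.1), there are constants $a_1,a_2$ such that
$$\mathbb E[\Sigma_{ij}\mid x]=ax+a_1,\qquad\mathbb E[\Sigma_{jj}\mid x]=ax^2+2a_1x+a_2.$$
Therefore
$$\sigma_j^6\Psi_{ij}=a\mu_2\{a(\mu_4-\mu_2^2)+2a_1\mu_3\}-(a\mu_3+2a_1\mu_2)a\mu_3=a^2(\mu_2\mu_4-\mu_2^3-\mu_3^2).$$
Finally, regressing $x^2$ on $1$ and $x$ shows that
$$\mu_2\mu_4-\mu_2^3-\mu_3^2=\mu_2\min_q\mathbb E[q(B_{ij})^2],\tag{A.2}$$
where $q$ ranges over monic quadratics. This vanishes exactly when $B_{ij}$ is supported on at most two points. ∎

### A.2 Proof of Theorem 2

For $l,i\prec j$, equation (2) and the independence of mechanisms give
$$G^{(j)}_{li}=\sigma_j^{-2}\sum_{v\in P_j}\mathbb E[\Sigma_{lv}]\operatorname{Cov}(B_{vj},B_{ij}).\tag{A.3}$$
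This proves (4). It also shows that $G^{(j)}_{li}=0$ for $l,i\prec j$ unless $i\in P_j$.

If $i\succ j$ and $l\prec i$, then $\Sigma_{lj}$ depends only on mechanisms before $i$, while $\Omega_{ij}$ depends only on mechanisms from $i$ onward. Hence $G^{(j)}_{li}=0$.

Let $S_-$ and $S_+$ be the elements of $S$ before and after $j$. When arranged according to $\prec$, the matrix $G^{(j)}[S]$ is block triangular. Since $G^{(j)}_{ii}=G^{(i)}_{jj}$,
$$\det G^{(j)}[S]=\det G^{(j)}[S_-]\prod_{i\in S_+}G^{(i)}_{jj}.$$
Suppose this is nonzero. Then $G^{(j)}[S_-]$ has no zero column, so $S_-\subseteq P_j$. Applying (A.3) at each node $i\in S_+$ gives $j\in P_i$. The last claim follows because (4) is positive when $\Lambda_j$ is nonsingular. ∎

## B Proof of High-dimensional Consistency

Call the estimates in Step 1 of Algorithm 1 *$\varepsilon$-accurate* if, for each entry of $\Sigma$ and each off-diagonal entry of $\Omega$, the error exceeds $\varepsilon$ in at most $\varepsilon K$ data sets.

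### B.1 Preliminary Lemmas

The first lemma analyzes the median.

**Lemma 1.** *Assume Condition (2). Take $r$ entries from $\Sigma$ and the off-diagonal part of $\Omega$, and let $\varphi$ be a polynomial in their mixed central moments of order at most three. For every $\vartheta>0$ there are $b$ and $\varepsilon$, depending only on $(\kappa,r,\varphi,\vartheta)$, such that the following holds with probability at least $1-e^{-m/50}$, where $m=\lfloor K/b\rfloor\ge1$. If the estimates are $\varepsilon$-accurate, the median of the $m$ empirical values of $\varphi$ differs from its population value by less than $\vartheta$.*

*Proof.* Let $Z_k$ be the vector of these entries in data set $k$, minus its expectation. This shift does not affect central moments. Choose $\varepsilon_0\in(0,1)$ so that changing the raw moments of $Z_k$ of order at most three by at most $2\varepsilon_0$ changes $\varphi$ by less than $\vartheta$.

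Call a group *good* if these raw moments, computed from its true vectors $Z_k$, are within $\varepsilon_0$ of their expectations. Each monomial has variance at most $(2\kappa)^6$. By Chebyshev's inequality, we can choose $b$ so that a group is good with probability at least $0.9$. By Hoeffding's inequality, at least $0.8m$ groups are good with probability at least $1-e^{-m/50}$.

In a good group, $\|Z_k\|^2\le br(4\kappa^2+1)$ for every $k$. So, for small $\varepsilon$, entrywise errors of at most $\varepsilon$ move its raw moments by at most $\varepsilon_0$. At most $r\varepsilon K\le2r\varepsilon bm$ groups contain a larger error, and this is at most $0.2m$ for small $\varepsilon$. Thus at least $0.6m$ of the empirical values have error less than $\vartheta$. ∎

The next two lemmas treat the two options in Step 1.

**Lemma 2.** *For every $\varepsilon\in(0,1)$, in case (a) of Theorem 3 with $C=C(\kappa,\varepsilon)$ large enough, the estimates are $\varepsilon$-accurate with probability at least $1-1/(2p)$.*

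*Proof.* Condition on the parameters of one data set, and let $S=\{i,j\}$ with $i\ne j$. The inverse of $(n\hat\Sigma)^{-1}[S]$ has the Wishart distribution with $\nu=n-p+2$ degrees of freedom and scale $\Omega[S]^{-1}$ (Muirhead, 1982, Theorem 3.2.11). Hence
$$\hat\Omega[S]=\Omega[S]^{1/2}V^{-1}\Omega[S]^{1/2},$$
where $V$ is distributed as the sample second-moment matrix of $\nu$ standard normal vectors in $\mathbb R^2$. It follows that
$$|\hat\Omega_{ij}-\Omega_{ij}|\le\sqrt{\Omega_{ii}\Omega_{jj}}\,\|V^{-1}-I\|.$$
The first factor exceeds $4\omega/\varepsilon$ with probability at most $\varepsilon/4$. For $x\le1$, Chebyshev's inequality shows that the second exceeds $x$ with probability $O(1/(\nu x^2))$. Since $\nu\ge C\omega^2$ and $\omega\ge1/\kappa$, the error exceeds $\varepsilon$ with probability at most $\varepsilon/2$.

The same bound holds for the entries of $\hat\Sigma$, because their mean squared error is at most $2\kappa^2/n$. The data sets are independent, so Hoeffding's inequality and a union bound give a failure probability of at most $2p^2e^{-\varepsilon^2K/2}$. ∎

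**Lemma 3.** *The conclusion of Lemma 2 also holds in case (b), for a suitable $t\le Cd$.*

*Proof.* The constants $C_1,C_2,\dots$ below depend only on $\kappa$. Let $\gamma\le1/(2\kappa)$ be small, and put $t=\lceil4\kappa^2d\log(1/\gamma)\rceil$. Condition on the parameters of all data sets.

*Step 1: a uniform event.* Call data set $k$ *regular on $S$* if $\|\hat\Sigma_k[S]-\Sigma_k[S]\|\le\gamma$. For $|S|\le t+d+1$ and $n\ge Cd$, this fails with probability at most $e^{-cn}$, where $c=c(\kappa,\gamma)>0$ (Vershynin, 2018, Theorem 4.6.1). The probability that some such $S$ has more than $\gamma K$ irregular data sets is at most
$$(p+1)^{t+d+1}\,2^K e^{-cn\gamma K}.$$
Next, for a fixed $j$ and a fixed collection of $\lceil\gamma K\rceil$ data sets, the sum of $(\hat\Sigma_k)_{jj}$ exceeds $2\kappa\lceil\gamma K\rceil$ with probability at most $e^{-n\gamma K/8}$, by the chi-square tail bound. There are at most $p2^K$ such choices. For large $C$, the two failure probabilities sum to at most $1/(2p)$, and $\gamma K\ge1$. Assume that neither failure occurs.

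*Step 2: progress of forward selection.* We use the eigenvalue argument of Das and Kempe (2011). Fix $j$, and let $M^*$ be its set of neighbors in the moral graph. In data set $k$, the population regression of $X_j$ on all other variables has coefficients $\beta^{(k)}$ supported on $M^*$ and residual variance $v_k\in[1/\kappa,\kappa]$. Define
$$F(M)=\frac1K\sum_k\{R_k(M)-v_k\}.$$

Let $|M|\le t$, and let $k$ be regular on $M\cup M^*\cup\{j\}$. Let $Q$ be the empirical residual covariance of $X_{M^*\setminus M}$ given $X_M$. Its eigenvalues lie in $[1/(2\kappa),2\kappa]$. Let $g$ be the vector of empirical residual covariances between $X_j$ and $X_{M^*\setminus M}$ given $X_M$.

Adding one covariate $l\in M^*\setminus M$ reduces $R_k$ by $g_l^2/Q_{ll}$, while adding all of them reduces it by $g^{\mathsf T}Q^{-1}g$. Also, $R_k(M\cup M^*)\le(1+\kappa\gamma)v_k$. Hence
$$\sum_{l\in M^*}\{R_k(M)-R_k(M\cup\{l\})\}\ge\frac{R_k(M)-v_k-\kappa^2\gamma}{4\kappa^2}.$$
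For irregular data sets, the left side is nonnegative. By Step 1, their values $R_k(M)\le(\hat\Sigma_k)_{jj}$ sum to at most $4\kappa\gamma K$.

So each greedy step reduces $F$ by at least $\{F(M)-C_1\gamma\}/(4\kappa^2d)$. If no covariate remains, the same inequality gives $F(M)\le C_1\gamma$. Since $F(\emptyset)\le C_2$, the final set satisfies $F(M)\le C_3\gamma$.

*Step 3: accuracy.* At the final set, $R_k(M)-v_k$ is at least $-\kappa^2\gamma$ for regular $k$, and at least $-\kappa$ otherwise. By Markov's inequality, all but $C_4\sqrt\gamma K$ data sets are regular and satisfy $R_k(M)-v_k\le\sqrt\gamma$. For these,
$$v_k+\kappa^{-1}\|\hat\beta^{(k)}-\beta^{(k)}\|^2\le\frac{R_k(M)}{1-\kappa\gamma},$$
because the population risk of $\hat\beta^{(k)}$ lies between the two sides. Since $(\Omega_k)_{ij}=-\beta_i^{(k)}/v_k$, the error in $(\hat\Omega_k)_{ij}$ is at most $C_5\gamma^{1/4}$.

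The entries of $\hat\Sigma_k$ are covered by regularity on $\{i,j\}$. Taking $\gamma$ small completes the proof. ∎

### B.2 Proof of Theorem 3

Conditions (1) and (2) give $\mathbb E\Sigma_{ii}\ge1/\kappa$ and $\sigma_j^2\le\kappa$.

Under Condition (3a), Theorem 1 and (A.2) give $\Psi_{ij}\ge\kappa^{-7}$ on $\mathcal E$ and $\Psi_{ij}=0$ elsewhere. Apply Lemma 1 to each ordered pair with $\vartheta=\kappa^{-7}/2$. The total failure probability is at most $p^2e^{-m/50}\le1/(2p)$ for large $C$. Together with Lemma 2 or Lemma 3, this proves part (i). Each of $b$, $1/\varepsilon_0$, $1/\varepsilon$, $1/\gamma$ and $1/c$ can be taken polynomial in $\kappa$, and hence so can $C$.

Under Condition (3b), equation (A.1) gives
$$\kappa\ge\mathbb E\Sigma_{jj}\ge\operatorname{tr}(\Lambda_j\,\mathbb E\Sigma[P_j])\ge|P_j|/\kappa^2,$$
so $|P_j|\le\kappa^3$. Writing the determinant as a product of conditional variances shows that $\det\Sigma[P_j]\ge\prod_{i\in P_j}\sigma_i^2$. By concavity of $\log\det$, the same bound holds for $\det\mathbb E\Sigma[P_j]$. Thus (4) is at least $\kappa^{-3\kappa^3}$.

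Take $\vartheta$ to be half this value, and apply Lemma 1 to each of the at most $(p+1)^{\kappa^3+1}$ minors. Part (ii) now follows from Theorem 2 and Lemma 2 or Lemma 3. ∎

## C Proof of the Phase Transition

Throughout this appendix, $2\le K\le\frac12\log_2p$ and $p$ is large.

### C.1 Proof of the Lower Bound

We compare one model with a mixture of alternatives by the second moment method (Ingster and Suslina, 2003).

*Step 1: the models.* Let $q$ be the largest power of two with $2q+1\le p$, so that $q\ge p/4$. Let $O$ be a $q\times q$ orthogonal matrix with entries $\pm q^{-1/2}$, that is, a normalized Hadamard matrix. Let $(Z,Z')$ be standard normal in $\mathbb R^{2q}$, and put $Y=OZ+Z'$.

Write $(Z,Y)=J(Z,Z')$ and $\Sigma_0=JJ^{\mathsf T}$. The eigenvalues of $\Sigma_0$ are $(3\pm\sqrt5)/2\in[1/3,3]$. For each order of these $2q$ nodes, $\Sigma_0$ is the covariance matrix of an SEM with bounded weights and error variances $\sigma_h^2\in[1/3,3]$. We keep these parameters constant across data sets.

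Add a first node $u$ with $X_u\sim\mathcal N(0,1)$, and let any remaining nodes be isolated standard normals. Consider the following models.

- **Null.** Use any fixed order, and let all $2q$ weights $B_{uh}\sim\mathcal N(0,\sigma_h^2)$ be independent.
- **Alternative $(l,R)$**, for $l\in[q]$ and $R\subseteq[q]$. After $u$, place the nodes $Z_h$ with $h\notin R$, then $Y_l$, then the others. The weight of $u\to Y_l$ is zero. The other weights $B_{uh}\sim\mathcal N(0,\sigma_h^2)$ are independent.

In each model, the $2q$ variables equal $\tau X_u$ plus independent $\mathcal N(0,\Sigma_0)$ noise, where $\tau$ is the vector of total effects of $u$. The weights $B_{uh}$ propagate through the SEM in the same way as the errors. Hence $J^{-1}\tau\sim\mathcal N(0,I)$ under the null.

Under an alternative, the component corresponding to the error of $Y_l$ is missing. That error is $Z'_l+\sum_{h\in R}O_{lh}Z_h$. Let $v\in\mathbb R^{2q}$ be its coefficient vector and $w=v/\|v\|$. Then $J^{-1}\tau\sim\mathcal N(0,I-ww^{\mathsf T})$.

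In all these models, the random marginal variances are $(\Sigma_0)_{hh}+\tau_h^2$. The only random off-diagonal entries of $\Omega$ are the coordinates of $-\Sigma_0^{-1}\tau$. So Conditions (1), (2), (3a) and (4) hold with a universal $\kappa$. The skeleton under each alternative differs from the skeleton under the null.

*Step 2: the likelihood ratio.* In one data set, let $x\in\mathbb R^n$ hold the observations of $X_u$, and put $\theta=\|x\|^2/(1+\|x\|^2)$. Multiply each observation of the $2q$ variables by $J^{-1}$. Given $x$, the projection of these data on $x/\|x\|$ is sufficient. After division by $(1+\|x\|^2)^{1/2}$, it has law $\mathcal N(0,I)$ under the null and $\mathcal N(0,I-\theta ww^{\mathsf T})$ under an alternative.

For two alternatives with vectors $w,w'$, put $\rho=w^{\mathsf T}w'$. A Gaussian integral shows that the null expectation of the product of their likelihood ratios, given $x$, is $(1-\theta^2\rho^2)^{-1/2}$. This is at most $(1-\rho^2)^{-1/2}$. It is also at most $(1+\|x\|^2)^{1/2}$, whose expectation is at most $(n+1)^{1/2}$.

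Mix the alternatives uniformly. The chi-square divergence of this mixture from the null satisfies
$$1+\chi^2\le\mathbb E\min\{(1-\rho^2)^{-K/2},\,(n+1)^{K/2}\},\tag{C.1}$$
where the expectation is over independent uniform pairs $(l,R)$ and $(l',R')$.

*Step 3: the case $l\ne l'$.* Here $|\rho|\le|\sum_{h\in R\cap R'}O_{lh}O_{l'h}|$. Half of the $q$ products equal $1/q$ and half equal $-1/q$. Each index lies in $R\cap R'$ independently with probability $1/4$. Hence $\rho^2\le1/4$ and $\mathbb E\rho^2\le3/(16q)$.

By convexity, $(1-y)^{-K/2}\le1+4y(4/3)^{K/2}$ on $[0,1/4]$. So the conditional expectation in (C.1) is at most $1+(4/3)^{K/2}/q$.

*Step 4: the case $l=l'$.* This case has probability $1/q$. Put $a=1+|R\cap R'|/q$, $y=|R\setminus R'|/q$ and $y'=|R'\setminus R|/q$. Then
$$\rho^2=\frac{a^2}{(a+y)(a+y')}\le\frac{a}{a+y+y'}.$$
Since $a+y+y'\le2$, we get $1-\rho^2\ge N/(2q)$, where $N=|R\triangle R'|\sim\operatorname{Bin}(q,1/2)$.

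Split according to whether $N\ge q/4$, $1\le N<q/4$ or $N=0$. The last two events have probabilities at most $e^{-q/8}$ and $2^{-q}$. Together with Step 3, this gives
$$\chi^2\le\frac1q\Big\{(4/3)^{K/2}+8^{K/2}+e^{-q/8}(2q)^{K/2}+2^{-q}(n+1)^{K/2}\Big\}.$$
The first two terms in braces are at most $p^{3/4}$, and the third tends to zero. The fourth is at most one if $n+1\le2^{p/(2K)}$. In that case $\chi^2=O(p^{-1/4})$, so every estimator of the skeleton fails with probability at least $1/2-o(1)$ in one of the models. ∎

### C.2 Proof of the Upper Bound

The estimator searches for the order that explains the data with the fewest changes. Sparsity over Cholesky orders was used by Li et al. (2024) to locate a single root cause. Invariance of residual variances was used by Wang et al. (2018) to orient edges.

Write $x\lesssim y$ if $x\le p^{C}y$ for a constant $C$ depending only on $\kappa$. Let $B_k$ be the weight matrix of data set $k$, and put
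$$A_k=I-B_k^{\mathsf T},\qquad T_k=A_k^{-1},\qquad\text{so that}\quad\Sigma_k=T_kDT_k^{\mathsf T}.$$
Let $H_u=\{h:(u,h)\in\mathcal E\}$ and $\delta_u^{(k)}=((B_k-B_1)_{uh})_{h\in H_u}$.

Any order $\prec'$ gives a unique factorization $A'_k\Sigma_kA_k'^{\mathsf T}=D'_k$, with $A'_k$ unit lower triangular in that order and $D'_k$ diagonal. Row $l$ of $A'_k$ holds the coefficients of the residual of $X_l$ on its predecessors.

By Markov's inequality, $\|\Sigma_k\|,\|\Omega_k\|\lesssim1$ for all $k$ with probability at least $1-1/p$. On this event, all these factors and their inverses have norm $\lesssim1$. By the regression formulas, they are also locally Lipschitz in $\Sigma_k$ with constant $\lesssim1$, uniformly over orders.

Set
$$\xi=p^{-4}2^{-p/(K-1)},\qquad\zeta=p^{-a}\xi,\qquad\eta=\zeta^2\xi^2,$$
where $a$ is a large constant. The constants hidden in $\lesssim$ below do not depend on $a$.

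*Step 1: determinants.* Fix a set $S$ and a changed edge $u\to h$ with $u\notin S$. Let $\tau$ be column $h$ of $T_k$. Increasing $(B_k)_{uh}$ by $y$ replaces $X$ by $X+y\tau X_u$, because $\tau_u=0$. So $\Sigma_k[S]$ becomes
$$Q+(\Sigma_k)_{uu}(g+y\tau_S)(g+y\tau_S)^{\mathsf T},$$
where $g$ and $Q$ are the slope and residual covariance in the regression of $X_S$ on $X_u$. Thus $\det\Sigma_k[S]$ is a polynomial of degree at most two in this weight, with quadratic coefficient
$$\lambda=\det\Sigma_k[S\cup\{u\}]\cdot\tau_S^{\mathsf T}Q^{-1}\tau_S.$$

Say that $k\ge2$ *tests* $S$ if $|\det\Sigma_k[S]-\det\Sigma_1[S]|\ge\xi^2\lambda$ for every changed edge $u\to h$ with $u\notin S$. A monic quadratic has absolute value below $\xi^2$ on a set of length at most $3\xi$. Given $B_1$, each $k\ge2$ therefore fails to test $S$ with probability at most $3\kappa\xi p^2$, independently over $k$.

With probability at least $1-2^p(3\kappa\xi p^2)^{K-1}\ge1-1/p$, every $S$ is tested by some $k$. For that $k$ and all changed edges $u\to h$ with $u\notin S$,
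$$\|(T_k)_{S,h}\|^2\lesssim\xi^{-2}\left|1-\frac{\det\Sigma_1[S]}{\det\Sigma_k[S]}\right|.\tag{C.2}$$

*Step 2: linear forms.* Given $B_1$, the vector $z=((A'_1T_1)_{lh})_{h\in H_u}$ depends only on $u$, $l$ and the set of predecessors of $l$ in $\prec'$. There are at most $p^22^p$ such choices. For each choice and each $k\ge2$, Condition (4) gives $|z^{\mathsf T}\delta_u^{(k)}|\ge\xi\|z\|_\infty$ except with probability $2\kappa\xi$. So, with probability at least $1-p^22^p(2\kappa\xi)^{K-1}\ge1-1/p$, all choices satisfy
$$\max_k|z^{\mathsf T}\delta_u^{(k)}|\ge\xi\|z\|_\infty.\tag{C.3}$$
Taking $\prec'$ to be the true order shows that each changed weight differs from its value in $B_1$ by at least $\xi$ in some data set.

*Step 3: the estimator.* For a large enough $C$, take $n\ge p^C\eta^{-2}$. By Chebyshev's inequality, with probability at least $1-1/p$ the factors $(\hat A'_k,\hat D'_k)$ of the matrices $\hat\Sigma_k$ are entrywise within $\eta$ of $(A'_k,D'_k)$, for all $k$ and all orders.

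Keep an order if every $\hat D'_k$ is entrywise within $2\eta$ of $\hat D'_1$. For each kept order, list the edges $u\to l$ with $\max_k|(\hat A'_k-\hat A'_1)_{lu}|>\zeta$. Return a shortest list.

The true order is kept, and its list is $\mathcal E$, because $2\eta<\zeta<\xi-2\eta$. Now fix any kept order $\prec'$, and let $H'_u$ be the set of children of $u$ in its list. It remains to show that $|H'_u|\ge|H_u|$ for every $u$, with equality only if $H'_u=H_u$.

*Step 4: the changes in the order $\prec'$.* Let $S$ be an initial segment of $\prec'$. Since $\det\Sigma_k[S]=\prod_{l\in S}(D'_k)_{ll}$, the right side of (C.2) is $\lesssim\zeta^2$. Let $k$ test $S$. For every $k'$,
$$T_kA_{k'}=I+T_k(B_k-B_{k'})^{\mathsf T}.$$
So the block of this matrix with rows $S$ and columns $S^c$ has norm $\lesssim\zeta$. Block triangularity is preserved by products and inverses. Hence the same bound holds for
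$$L_{k'}:=T_1A_{k'}=(T_kA_1)^{-1}(T_kA_{k'}).$$

This holds for every initial segment $S$, and each $L_k$ has unit diagonal. So $A'_1L_k$ is within $\lesssim\zeta$ of a matrix that is unit lower triangular in $\prec'$. Moreover $L_k\Sigma_kL_k^{\mathsf T}=\Sigma_1$, so $(A'_1L_k)\Sigma_k(A'_1L_k)^{\mathsf T}=D'_1$.

Lipschitz continuity of the factorization gives $\|A'_k-A'_1L_k\|\lesssim\zeta$. Equivalently,
$$\|(A'_1-A'_k)-A'_1T_1(B_k-B_1)^{\mathsf T}\|\lesssim\zeta.$$
Take the $(l,u)$ entry with $l\notin H'_u$, and apply (C.3). This yields
$$|(A'_1T_1)_{lh}|\lesssim\zeta/\xi=p^{-a}\qquad\text{for all }l\notin H'_u,\ h\in H_u.\tag{C.4}$$

*Step 5: comparison of two projections.* Let $I_H$ be the diagonal matrix with ones on $H$ and zeros elsewhere. Define
$$\Pi=T_1I_{H_u}A_1,\qquad\Pi'=(A'_1)^{-1}I_{H'_u}A'_1.$$
Both are orthogonal projections for the inner product $x^{\mathsf T}\Omega_1y$, because the columns of $T_1$ are orthogonal for it, and so are those of $(A'_1)^{-1}$. By (C.4), $\|(I-\Pi')\Pi\|\lesssim p^{-a}$. For large $a$, this forces $\operatorname{rank}\Pi'\ge\operatorname{rank}\Pi$, that is, $|H'_u|\ge|H_u|$.

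If the ranks are equal, then $\Pi-\Pi'$ and $(I-\Pi')\Pi$ have the same operator norm for this inner product, namely the sine of the largest principal angle. Hence $\|\Pi-\Pi'\|\lesssim p^{-a}$, which is below one for large $a$.

Each of $\Pi$ and $\Pi'$ is a product of matrices that are triangular in a single order. Their diagonals are therefore the indicator vectors of $H_u$ and $H'_u$. It follows that $H'_u=H_u$.

The estimator thus returns $\mathcal E$ with probability at least $1-4/p$. Since $\eta^{-2}=p^{4a+32}\,2^{8p/(K-1)}$, the upper bound follows. ∎
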